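# The Exact Step-Sizes for Which Inertial Newton Algorithms Avoid Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all the hyper-parameters for which the inertial Newton algorithm INNA almost always avoids the strict saddles of every $C^2$ function with $L$-Lipschitz gradient, in each dimension at least two. Earlier guarantees require the Jacobian of the iteration to be invertible. We show that this is not necessary, and that for suitable damping every step-size is admissible. For all non-admissible parameters, we build a smooth coercive Morse function with a strict saddle that attracts an open set. These results follow from a necessary and sufficient criterion for saddle avoidance by linear multistep gradient methods.

## 1 Introduction

Training a machine learning model usually leads to a problem
$$\min_{\theta\in\mathbb R^P}\mathcal J(\theta),$$
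where the loss $\mathcal J$ is non-convex. One way to use curvature at a low cost is to discretize the inertial Newton system of Alvarez, Attouch, Bolte and Redont [1],
$$\ddot\theta+\alpha\dot\theta+\beta\nabla^2\mathcal J(\theta)\dot\theta+\nabla\mathcal J(\theta)=0,\qquad \alpha\ge0,\ \beta>0 .$$
With a step-size $\gamma>0$, this yields the algorithm INNA [4]:
$$\begin{cases}\theta_{k+1}=\theta_k+\gamma\big[-(\alpha-\frac1\beta)\theta_k-\frac1\beta\psi_k-\beta\nabla\mathcal J(\theta_k)\big],\\[2pt] \psi_{k+1}=\psi_k+\gamma\big[-(\alpha-\frac1\beta)\theta_k-\frac1\beta\psi_k\big].\end{cases}\tag{1}$$

Castera [3, Theorem 4.1] proved that INNA avoids strict saddles from almost every initialization when $\alpha>0$, $\nabla\mathcal J$ is $L$-Lipschitz, and $\gamma$ lies below explicit bounds. For $\alpha\beta>1$, for instance, the bound is
$$\gamma<\frac{\alpha+\beta L-\sqrt{(\alpha+\beta L)^2-4L}}{2L}.\tag{2}$$
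The purpose of these bounds is to make the iteration a local diffeomorphism. For other step-sizes it may collapse open sets onto null sets, and this can happen within the convergence range of [3, Theorem 4.3]. This raises the question: *for exactly which $(\alpha,\beta,\gamma,L)$ does INNA avoid strict saddles?*

We answer it for every $P\ge2$, boundary cases included. Our contributions are:

- A necessary and sufficient condition for saddle avoidance by linear multistep gradient methods (Theorem 3.1). It can hold even when the Jacobian is singular everywhere.
- The admissible parameters of INNA in closed form (Theorem 4.1). For example, if $\alpha\beta\ne1$ and $L\le\frac3{16}\min(\alpha^2,\alpha/\beta)$, then every $\gamma>0$ is admissible.
- A Hausdorff dimension bound on the exceptional initializations for admissible parameters, and a smooth coercive Morse counterexample for all others.

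**Related work.** Saddle avoidance was derived from the stable manifold theorem for gradient descent (GD) in [8, 13], for the heavy-ball method in [12], and for other schemes with Hessian damping in [10]. For optimistic gradient descent/ascent, [5] assumes that the Hessian is invertible everywhere. Schaeffer and McCalla [15] and Muşat and Boumal [11a] weakened invertibility of the Jacobian to invertibility almost everywhere, and [11b] treats varying step-sizes under the same condition. Both [15] and [11a] give examples in which a singular step sends an open set into the stable set of a saddle of GD. These examples are the starting point of our negative results.

Avoidance for almost every step-size is proved in [2, 11a] for GD and several of its variants. There the loss is fixed, and the discarded step-sizes depend on it. Like [3], we instead certify a given step-size on a whole class of losses. Accordingly, our counterexamples depend on the step-size.

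Deriving an invariant quadratic cone from a frequency inequality is a classical idea of Kalman–Yakubovich–Popov type, see [16, 17]. Control-theoretic analyses of optimization methods were developed in [9]. Rotating sequences and smooth interpolation were used to build heavy-ball counterexamples in [7, 14]. What is new here is that such a cone can replace invertibility in saddle avoidance, and that the frequency inequality is also necessary.

**Organization.** Section 2 fixes the setting. Section 3 states and proves the general criterion. Section 4 gives the results for INNA, whose statements require only Section 2. The technical proofs are in the appendices.

## 2 Preliminaries and Definitions

For $L>0$, let $\mathcal F_L$ be the set of $C^2$ functions on $\mathbb R^P$ with $L$-Lipschitz gradient. Let $\mathcal H_L$ be the set of symmetric $P\times P$ matrices of operator norm at most $L$. The *index* of a critical point is the number of negative eigenvalues of its Hessian. A *strict saddle* is a critical point of positive index. A function is *Morse* if its Hessian is invertible at every critical point.

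We consider $n$-step methods
$$\theta_{k+n}+\sum_{i=0}^{n-1}a_i\theta_{k+i}+\sum_{i=0}^{n-1}b_i\nabla\mathcal J(\theta_{k+i})=0\tag{3}$$
with real coefficients. We set $a_n=1$, $b_n=0$, $a(z)=\sum_i a_iz^i$ and $b(z)=\sum_i b_iz^i$.

**Assumption 1.** We have $a(1)=0$, $b(1)>0$ and $b_{n-1}\neq0$, and the polynomials $a$ and $b$ have no common root.

For $X=(x^0,\dots,x^{n-1})\in(\mathbb R^P)^n$, with $x^{-1}=0$, define
$$G(X)^i=x^{i-1}-a_ix^{n-1}-b_i\nabla\mathcal J(x^{n-1}),\qquad 0\le i<n.$$
If $X_{k+1}=G(X_k)$, then $\theta_k=x_k^{n-1}$ solves (3). For $i<n$, the iterate $\theta_i$ equals $x_0^{n-1-i}$ plus a $C^1$ function of $\theta_0,\dots,\theta_{i-1}$. Hence $X_0\mapsto(\theta_0,\dots,\theta_{n-1})$ is a $C^1$ diffeomorphism, and we may call $X_0$ the initialization. If $\theta_k$ converges, then $X_k$ converges to a fixed point of $G$.

**Definition 1.** Let $\mathsf W_j$ be the set of initializations for which $\theta_k$ converges to a critical point of index at least $j$. The method is *$L$-safe* if $\mathsf W_1$ has Lebesgue measure zero for every $\mathcal J\in\mathcal F_L$.

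The Jacobian $DG(X)$ depends only on $H=\nabla^2\mathcal J(x^{n-1})$, and we denote it by $M(H)$. Its eigenvalues are the roots of $a+\lambda b$, where $\lambda$ ranges over the eigenvalues of $H$. For a polynomial $p$ of degree at most $n$ and a tuple $y=(y_0,\dots,y_n)$, write $p[y]=\sum_ip_iy_i$. Transposition gives
$$M(H)^T(y_0,\dots,y_{n-1})=(y_1,\dots,y_n),\quad\text{where $y_n$ is defined by}\quad a[y]=-H\,b[y].\tag{4}$$
In particular, $M(H)$ is invertible for all $H\in\mathcal H_L$ if and only if $|a_0|>L|b_0|$.

INNA fits this setting with $n=2$. Put
$$m=1-\alpha\gamma,\qquad \zeta=1-\gamma/\beta .$$
The invertible linear change of variables $x^1=\theta$, $x^0=-\zeta\theta-(1-\zeta)\psi$ turns (1) into $G$, with
$$a(z)=(z-1)(z-m),\qquad b(z)=\gamma\beta(z-\zeta).\tag{5}$$
Assumption 1 holds unless $\alpha\beta=1$.

## 3 Asymptotic Behavior of Multistep Methods

### 3.1 Main Result

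Let $R\geq1$ be the largest modulus of a root of $a$. Consider the following condition:
$$\text{there is } r\in(0,R)\text{ such that }\ |a(z)|\ge L|b(z)|\ \text{ for all } z\in\mathbb C \text{ with } |z|=r.\tag{C}$$

**Theorem 3.1.** *Let Assumption 1 hold.*

1. *If (C) holds, then for all $\mathcal J\in\mathcal F_L$ and $1\le j\le P$, the set $\mathsf W_j$ has Hausdorff dimension at most $nP-j$. In particular, the method is $L$-safe.*
2. *Suppose that (C) fails, and that $P\ge\max(n,2)$ or $P\ge4$. Then some $C^\infty$ coercive Morse function in $\mathcal F_L$ has a strict saddle that attracts a non-empty open set of initializations.*

The invertibility condition $|a_0|>L|b_0|$ gives (C) with $r$ close to zero. The following consequence uses a larger circle. For minimization, it removes the assumption of an invertible Hessian made in [5], and shows how far this is possible.

**Corollary 3.2.** *Let $P\ge2$ and $h>0$. The optimistic gradient method $\theta_{k+2}=\theta_{k+1}-2h\nabla\mathcal J(\theta_{k+1})+h\nabla\mathcal J(\theta_k)$ is $L$-safe if and only if $hL\le1/2$.*

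*Proof.* Here $a(z)=z(z-1)$, $b(z)=h(2z-1)$ and $R=1$. On the circle $|z|^2=1/2$ we have $|a|=|b|/(2h)$, so (C) holds if $hL\le1/2$. Conversely, $0<|a|\le|b|/(2h)$ holds at $z=-r$ when $r^2\le1/2$, and at $z=r$ when $1/2\le r^2<1$. So (C) fails if $hL>1/2$. ∎

### 3.2 A Stable Set Theorem Without Invertibility

The tool for the first part of Theorem 3.1 is the following result, proved in Appendix A. The *unstable* (respectively *stable*) subspace of a matrix is its real spectral subspace for the eigenvalues of modulus greater (respectively less) than one.

**Theorem 3.3.** *Let $G:\mathbb R^d\to\mathbb R^d$ be $C^1$, with a fixed point $X^\star$. Let $\mathsf K\subset\mathbb R^d$ be a closed cone such that, for every $X$, the matrix $DG(X)^T$ maps $\mathsf K\setminus\{0\}$ into itself. Let $E\subset\mathsf K$ be a $j$-dimensional subspace satisfying one of the following conditions:*

- *(a) $E$ lies in the unstable subspace of $DG(X^\star)^T$.*
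- *(b) There are $s>1$ and $C>0$ such that $\|DG^k(X)^TY\|\ge s^k\|Y\|/C$ for all $X\in\mathbb R^d$, $Y\in E$ and $k\geq0$.*

*Then there is an open ball $U$ centered at $X^\star$ such that the points whose orbits eventually stay in $U$ form a set of Hausdorff dimension at most $d-j$.*

### 3.3 Proof of Theorem 3.1: Sufficiency

**A quadratic identity.** Let $r$ be given by (C). The Fejér–Riesz theorem [18, Section 1.2] states that a non-negative cosine polynomial of degree at most $n$ is the squared modulus, on the unit circle, of a real polynomial of degree at most $n$. After rescaling, we obtain a real polynomial $c$ of degree at most $n$ such that
$$|a(z)|^2-L^2|b(z)|^2=|c(z)|^2\qquad\text{for }|z|=r.$$
Dividing by a power of $z/r$, we arrange that $c_0\ne0$ unless $c\equiv0$.

We claim that some quadratic form $q$ on $\mathbb R^n$ satisfies, for all $y\in\mathbb R^{n+1}$,
$$a[y]^2-L^2b[y]^2-c[y]^2=r^2q(y_0,\dots,y_{n-1})-q(y_1,\dots,y_n).\tag{6}$$
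The forms that can appear on the right make up a vector space, which contains every $r^2y_iy_l-y_{i+1}y_{l+1}$ with $i,l<n$. Modulo this space, the left side equals $\sum_{i=0}^nf_iy_0y_i$ for some real numbers $f_i$.

Now evaluate each form at the real and imaginary parts of $(1,z,\dots,z^n)$, with $|z|=r$, and add the two values. The left side of (6) gives zero, and so does every member of the vector space. Thus $\sum_if_i\operatorname{Re}z^i=0$ on the circle. All the $f_i$ therefore vanish, which proves (6).

Write $q=\sum q_{il}y_iy_l$, and put $Q(Y)=\sum q_{il}\langle y_i,y_l\rangle$ for $Y\in(\mathbb R^P)^n$. By (4) and (6), for $H\in\mathcal H_L$,
$$Q\big(M(H)^TY\big)=r^2Q(Y)+\big(L^2\|b[y]\|^2-\|a[y]\|^2\big)+\|c[y]\|^2,\tag{7}$$
and the last two terms are non-negative.

**The cone.** By (7), every $M(H)^T$ preserves $\mathsf K=\{Q\ge0\}$. Suppose that $M(H)^TY=0$ for some $Y\in\mathsf K\setminus\{0\}$. Then $y_1=\dots=y_n=0$ and $y_0\ne0$, and all three terms on the right of (7) vanish. This gives $|a_0|=L|b_0|$ and $c_0=0$, so $c\equiv0$.

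The coefficient of $\cos n\varphi$ in $(|a|^2-L^2|b|^2)(re^{i\varphi})$ is $2a_0r^n$, and it must now be zero. Hence $a_0=b_0=0$, contradicting Assumption 1. So $\mathsf K$ satisfies the hypothesis of Theorem 3.3.

**The subspace.** Let $X^\star$ be a fixed point whose last block $\theta^\star$ is a critical point of index at least $j$.

Suppose first that $r\le1$. Take orthonormal eigenvectors $v_1,\dots,v_j$ of $\nabla^2\mathcal J(\theta^\star)$, with eigenvalues $\lambda_p<0$. The monic polynomial $a+\lambda_pb$ is negative at $1$, so it has a real root $\mu_p>1$. By (4), $Y_p=(v_p,\mu_pv_p,\dots,\mu_p^{n-1}v_p)$ is an eigenvector of $DG(X^\star)^T$ for $\mu_p$. Then (7) gives $(\mu_p^2-r^2)Q(Y_p)\ge0$. The $Y_p$ are $Q$-orthogonal, so their span lies in $\mathsf K$ and satisfies (a).

Suppose now that $r>1$. Let $\mu$ be a root of $a$ of modulus $R$, and let $w=(1,\mu,\dots,\mu^{n-1})$. By (6),
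$$(R^2-r^2)\big(q(\operatorname{Re}w)+q(\operatorname{Im}w)\big)=L^2|b(\mu)|^2+|c(\mu)|^2>0.$$
So $q(u)>0$ for some $u\in\mathbb R^n$. The form $Q$ is then positive definite on the $P$-dimensional space $E=\{(u_0v,\dots,u_{n-1}v):v\in\mathbb R^P\}$. Iterating (7) gives $Q(DG^k(X)^TY)\ge r^{2k}Q(Y)$, so $E$ satisfies (b) with $s=r$.

In both cases, Theorem 3.3 provides a ball around $X^\star$. As in [13], countably many of these balls cover all such fixed points, by Lindelöf's lemma. Every orbit starting in $\mathsf W_j$ eventually stays in one of them. Hence $\mathsf W_j$ has Hausdorff dimension at most $nP-j$. ∎

### 3.4 Proof of Theorem 3.1: Necessity

The main step is to show that, when (C) fails, finitely many Jacobians can erase the whole state.

**Lemma 3.4.** *Under the assumptions of Theorem 3.1(2), there are $H_0,\dots,H_{N-1}\in\mathcal H_L$ such that $M(H_{N-1})\cdots M(H_0)=0$.*

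*Proof.* Call a sequence of vectors *admissible* if every tuple $y$ of $n+1$ consecutive terms satisfies
$$\|a[y]\|\le L\|b[y]\|.\tag{8}$$
A *window* is a tuple of $n$ consecutive terms. We say that $Y$ *leads to* $Y'$ if some finite admissible sequence has first window $Y$ and last window $Y'$. This relation is transitive.

In $\mathbb R^P$, inequality (8) implies $a[y]=-Hb[y]$ for some $H\in\mathcal H_L$, namely a multiple of a reflection or of the identity. So if $Y$ leads to $0$, then by (4) some product of matrices $M(H)^T$ annihilates $Y$. It therefore suffices to show that every window leads to $0$. Indeed, a product of minimal rank must then vanish, since otherwise we could lower its rank by annihilating a non-zero vector in its range.

We first work in $\mathbb R^4=\mathbb C^2$. The open set $\{|a|<L|b|\}$ contains the roots of $a$. Since (C) fails, it also meets every circle $|z|=r$ with $0<r<R$. So for some $R'>R$, the open set
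$$\Omega=\{z:\ 0<|z|<R',\ |a(z)|<L|b(z)|\}$$
meets every circle $|z|=r$ with $0<r<R'$. By continuity and homogeneity, each $z\in\Omega$ has the following property.

> $(*)$ There is $\eta>0$ such that, for every $v\ne0$, each tuple within distance $\eta\|v\|$ of $(v,zv,\dots,z^nv)$ satisfies (8).

A *$z$-mode* is a window $(v,zv,\dots,z^{n-1}v)$ with $v\in\mathbb C^2\setminus\{0\}$. Non-zero multiples of unitary maps preserve admissibility and act transitively on $z$-modes. Hence, if one $z$-mode leads to $0$, they all do. In that case we call $z$ *erasable*.

*Step 1: every non-zero window leads to a $z$-mode with $z\in\Omega$.* We first find a complex $\lambda$ with $|\lambda|<L$ such that the roots of $a+\lambda b$ have pairwise distinct moduli in $(0,R')$.

For small $\lambda$, all the moduli are less than $R'$. Since $a$ and $b$ are coprime, only finitely many $\lambda$ give a zero root or a multiple root. On a small disc avoiding these values, the roots are non-constant holomorphic functions $z_i(\lambda)$. Suppose that $|z_i|=|z_l|$ on an open set, with $i\neq l$. Then $z_l=\omega z_i$ for a constant $\omega\ne1$, so $(b/a)(\omega z)=(b/a)(z)$ identically. This contradicts $(b/a)(z)\sim b_{n-1}/z$ at infinity. Each set $\{|z_i|=|z_l|\}$ is thus nowhere dense, and a suitable $\lambda$ exists. The corresponding roots lie in $\Omega$.

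Extend the given window by the recursion $a[y]=-\lambda b[y]$. The resulting sequence is admissible, and $y_k=z^k(v+o(1))$ for one of the roots $z$ and some $v\ne0$. For $k_0$ large, replace $y_k$ by $z^kv$ for all $k\ge k_0+n$. The tuples starting before $k_0$ are unchanged, and the others satisfy (8) by $(*)$.

*Step 2: erasability is locally constant on $\Omega$.* Let $z'$ be close to $z\in\Omega$. By $(*)$, the sequence equal to $z^kv$ for $k\le0$ and to $z'^kv$ for $k\ge0$ is admissible. So is the sequence with $z$ and $z'$ exchanged.

*Step 3: erasability depends only on $|z|$.* Let $z,z'\in\Omega$ have the same modulus $r$. Put
$$y_k=(z^k\cos\varphi_k,\ z'^k\sin\varphi_k),$$
where $\varphi_k=0$ for $k\le0$, $\varphi_k=k\pi/(2T)$ for $0\le k\le T$, and $\varphi_k=\pi/2$ afterwards. For the tuple starting at $k$,
$$\frac{L^2\|b[y]\|^2-\|a[y]\|^2}{r^{2k}}=\big(L^2|b|^2-|a|^2\big)(z)\cos^2\varphi_k+\big(L^2|b|^2-|a|^2\big)(z')\sin^2\varphi_k+O(1/T),$$
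uniformly in $k$. This is positive for large $T$, so a $z$-mode leads to a $z'$-mode.

By Steps 2 and 3, the erasable radii and the non-erasable radii are disjoint open sets covering $(0,R')$. Hence either all points of $\Omega$ are erasable or none is.

*Step 4: some point of $\Omega$ is erasable.* Since $\Omega$ accumulates at $0$, we have $|a_0|\le L|b_0|$. By coprimality $b_0\ne0$, and
$$\lambda_c=-a_0/b_0\in[-L,L].\tag{9}$$
Take $y_k=z^kv$ for $k\le0$ and $y_k=0$ for $k>0$. This sequence is admissible if $|a^{(l)}(z)|\le L|b^{(l)}(z)|$ for $0\le l\le n$, where the superscript denotes truncation at degree $l$.

If $|\lambda_c|<L$, these inequalities hold strictly for all small $z$. If $|\lambda_c|=L$, write $a+\lambda_cb=\kappa z^\nu+O(z^{\nu+1})$, with $\kappa\ne0$ and $1\le\nu\le n$. For $l<\nu$ we have equality. For $l\ge\nu$,
$$a^{(l)}(z)/b^{(l)}(z)=-\lambda_c+(\kappa/b_0)z^\nu+O(z^{\nu+1}).$$
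This has modulus less than $L$ for small $z$ on a ray where $(\kappa/b_0)z^\nu$ is a positive multiple of $\lambda_c$. In both cases, the strict inequality for $l=n$ gives $z\in\Omega$. Together with Step 1, this proves the lemma for $P=4$.

*Step 5: other dimensions.* If $P>4$, erase four coordinates while the others follow $a[y]=0$. This recursion preserves zero windows, so repeating with other groups of four coordinates erases everything.

If $n\le P<4$, embed the initial window in $\mathbb R^4$ and take an admissible sequence $(y_k)$ ending with the zero window. We construct an admissible sequence $(\tilde y_k)$ in $\mathbb R^P$, starting from the given window, whose windows have the same Gram matrices.

Suppose that a linear isometry $A$, defined on the span of $y_k,\dots,y_{k+n-1}$, sends these vectors to $\tilde y_k,\dots,\tilde y_{k+n-1}$. Let $F=\operatorname{span}(y_{k+1},\dots,y_{k+n-1})$, and write $y_{k+n}=u+v$ with $u\in F$ and $v\perp F$. Let $w$ be the component of $a_0y_k$ orthogonal to $F$. Since $\dim F<P$, there is a unit vector $e\perp AF$ in $\mathbb R^P$ with $Aw=\|w\|e$. Set
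$$\tilde y_{k+n}=Au-\|v\|e.$$
The next Gram matrices agree. In passing from $y$ to $\tilde y$, the norm of $b[y]$ is unchanged, and so is the norm of the component of $a[y]$ along $F$. The norm of its other component changes from $\|w+v\|$ to $\big|\|w\|-\|v\|\big|$, which is no larger. So (8) is preserved. The last window has zero Gram matrix, hence is zero. ∎

The next lemma turns such a product into a loss function. It is proved in Appendix B and does not use Assumption 1.

**Lemma 3.5.** *Let $P\ge2$, $0<|\lambda_0|<L$ and $H_\star=\operatorname{diag}(\lambda_0,-L/2,\lambda_0,\dots,\lambda_0)$. Assume the following.*

- *The orbit $\bar X_k=M(H_\star)^k\bar X_0$ tends to $0$. For every large $k$, its last block $\bar\theta_k$ is non-zero and differs from all $\bar\theta_l$ with $l\ne k$.*
- *For some $H_0,\dots,H_{N-1}\in\mathcal H_L$, the range of $M(H_{N-1})\cdots M(H_0)$ lies in the stable subspace of $M(H_\star)$.*

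*Then there is a $C^\infty$ coercive Morse function in $\mathcal F_L$ for which $0$ is a strict saddle and all orbits starting near $\bar X_0$ converge to $0$.*

*Proof of Theorem 3.1(2).* By (9), $a+\lambda_cb$ vanishes at $0$. Choose $\lambda_0\ne\lambda_c$ close to $\lambda_c$, with $0<|\lambda_0|<L$. Then $a+\lambda_0b$ has a root $\mu$ with $0<|\mu|<1$.

Let $e_1,\dots,e_P$ be the canonical basis. For any $w\in\mathbb C$, the sequence $\bar\theta_k=\operatorname{Re}(w\mu^k)e_1$ tends to $0$ and solves (3) for the loss $\frac12\theta^TH_\star\theta$. For $w$ outside countably many real lines, its terms are non-zero and pairwise distinct. Lemmas 3.4 and 3.5 conclude the proof. ∎

## 4 Asymptotic Behavior of INNA

### 4.1 The Exact Region of Avoidance

Define
$$\ell=\begin{cases}(1-\sqrt{1-\alpha\beta})^2/\beta^2&\text{if }\alpha\beta\le1,\\ \alpha/\beta&\text{if }\alpha\beta>1.\end{cases}$$
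When $0<L\le\ell$ and $\alpha\beta\neq1$, the four numbers
$$\frac{\alpha+\beta L\pm\sqrt{(\alpha+\beta L)^2-4L}}2,\qquad\frac{\alpha-\beta L\pm\sqrt{(\alpha-\beta L)^2+4L}}2$$
are real. We list them as $\tau_1<\tau_2\le\tau_3<\tau_4$.

**Theorem 4.1.** *Let $P\ge2$, $\alpha\ge0$ and $\beta,\gamma,L>0$.*

- *(a) If $\alpha\beta\ne1$ and $L>\ell$, INNA is $L$-safe if and only if*
$$|1-\alpha\gamma|>\gamma|\beta-\gamma|L.$$
- *(b) If $\alpha\beta\ne1$ and $L\le\ell$, INNA is $L$-safe if and only if*
$$\frac1\gamma\notin\Big(\frac{\tau_1+\tau_3}2,\ \tau_2\Big]\cup\Big[\tau_3,\ \frac{\tau_2+\tau_4}2\Big),$$
*where each interval is empty unless its left endpoint is less than its right endpoint.*
- *(c) If $\alpha\beta=1$, INNA is $L$-safe if and only if $\gamma\beta L<1$ or $\gamma\ge2\beta$.*

*In the safe cases, $\mathsf W_j$ has Hausdorff dimension at most $2P-j$ for all $\mathcal J\in\mathcal F_L$ and $1\le j\le P$.*

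*In all other cases, some $C^\infty$ coercive Morse function in $\mathcal F_L$ has a strict saddle that attracts a non-empty open set of initializations $(\theta_0,\psi_0)$. If moreover $0<\alpha\gamma<2$, the function can be chosen so that this set contains any prescribed bounded set.*

The proof is in Appendix C. Its first consequence is that the restriction on the step-size can disappear altogether.

**Corollary 4.2.** *Let $P\geq 2$ and $\alpha\beta\ne1$. INNA is $L$-safe for every $\gamma>0$ if and only if*
$$L\le\ell\quad\text{and}\quad\tau_3-\tau_2\ge\max(\tau_2-\tau_1,\ \tau_4-\tau_3).$$
*This holds whenever $L\le\frac3{16}\min(\alpha^2,\alpha/\beta)$.*

*Proof.* The inequality in (a) fails for large $\gamma$. In case (b), the displayed condition says that both intervals are empty.

The last bound implies $L\le\ell$, because $\ell\ge\alpha^2/4$ when $\alpha\beta<1$. It also implies $|\tau(\tau-\alpha)|\ge L|1-\beta\tau|$ at $\tau=-\frac\alpha4,\frac\alpha4,\frac{3\alpha}4,\frac{5\alpha}4$. By (12) and (13) in Appendix C, we get $[\tau_1,\tau_2]\subset[-\frac\alpha4,\frac\alpha4]$ and $[\tau_3,\tau_4]\subset[\frac{3\alpha}4,\frac{5\alpha}4]$. ∎

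**Remark 4.3** (Comments on Theorem 4.1).

- Case (b) includes every $\gamma\le1/\alpha$. At $\gamma=1/\alpha$, the Jacobian is singular wherever the Hessian is. For a loss that is invariant under translation in some direction, it is thus singular everywhere, and the criteria of [3, 11a, 11b] do not apply.
- Let $0<\alpha\gamma<2$, and fix an absolutely continuous law for $(\theta_0,\psi_0)$. The supremum over $\mathcal F_L$ of the probability of converging to a strict saddle is $0$ in the safe cases and $1$ otherwise.
- Safety does not assert that the iterates converge. For this, one can combine Theorem 4.1 with [3, Theorem 4.3].
- One endpoint must be removed from [3, Theorem 4.1]. Let $0<\alpha\beta<1$ and $u=\sqrt{1-\alpha\beta}$. The values $L=(1+u)^2/\beta^2$ and $\gamma=\beta/(1+u)$ satisfy its hypotheses. However, both sides of the inequality in (a) equal $u$, so these values are not safe.

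### 4.2 Illustration

Take $(\alpha,\beta)=(2,1)$, one of the pairs used in the experiments of [3]. Then $\ell=2$.

For $L=1$, the bound (2) reads $\gamma<(3-\sqrt5)/2\approx0.38$, while the convergence condition of [3, Theorem 4.3] allows $\gamma<4/7$. Here $\tau_2-\tau_1=\tau_4-\tau_3=1$ and $\tau_3-\tau_2=\sqrt5-1>1$. So every step-size is safe.

For $L=10$, the step-size $\gamma=0.1$ satisfies the convergence condition, which now reads $\gamma<2/17$. Yet $|1-\alpha\gamma|=0.8<0.9=\gamma|\beta-\gamma|L$. On a suitable coercive Morse loss, INNA then converges to a strict saddle from every point of a prescribed ball.

## 5 Conclusion

Uniform avoidance of strict saddles by a multistep method is decided by one polynomial inequality on a circle. For INNA, this gives the exact set of admissible hyper-parameters, which can be much larger than the range previously known. We have not determined the exact region for $P=1$, where only the positive part of our results is proved. Varying step-sizes are another natural direction, since the invariant cone depends on $\gamma$.

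# Appendices

## A Proof of Theorem 3.3

We use a standard cone estimate.

**Lemma A.1.** *Let $M$ be a real square matrix with no eigenvalue of modulus in $(1,s]$, where $s>1$. There are $\delta,C>0$ such that, whenever $\|M_k-M\|\le\delta$ and $Z_{k+1}=M_kZ_k$ for all $k$:*

1. *if $Z_0$ is in the unstable subspace of $M$, then $\|Z_k\|\ge s^k\|Z_0\|/C$;*
2. *if $(Z_k)$ is bounded, then $\|Z_k\|\le Cs^k\|Z_0\|$.*

*Proof.* Write $Z=u+v$ along the unstable subspace and its spectral complement. Choose norms on these spaces and $\eta>0$ such that $|Mu|\ge(s+\eta)|u|$ and $|Mv|\le(s-\eta)|v|$. Put $|Z|=\max(|u|,|v|)$. Choose $\delta$ so that $M_k-M$ has operator norm at most $\eta$ for this norm.

If $|u_k|\ge|v_k|$, then $|u_{k+1}|\ge s|u_k|\ge|v_{k+1}|$. This proves the first claim. It also shows that a bounded solution has, for each $k$, either $Z_k=0$ or $|u_k|<|v_k|$. Then $|Z_{k+1}|=|v_{k+1}|\le s|Z_k|$, which proves the second claim. ∎

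*Proof of Theorem 3.3.* Let $M=DG(X^\star)$. In case (a), choose $s$ as in Lemma A.1. In both cases, choose $s'\in(1,s)$ such that $M$ has no eigenvalue of modulus in $(1,s']$. Let $U$ be a small ball centered at $X^\star$, and let $\mathsf Z$ be the set of points whose whole forward orbit lies in $U$.

The difference of two orbits in $U$ is bounded. It solves a linear recursion whose matrices are averages of $DG$ over segments in $U$. We apply the second part of Lemma A.1 to $M$ and $s'$. We also use either (b), or the first part of the lemma for $M^T$ and $s$. This gives $C>0$ such that, for $X,X'\in\mathsf Z$ and $Y\in E$,
$$\|G^k(X)-G^k(X')\|\le Cs'^k\|X-X'\|,\qquad\|DG^k(X)^TY\|\ge s^k\|Y\|/C.\tag{10}$$

Call $\xi$ *tangent* to a set at one of its points $X$ if $\xi=\lim t_l(X_l-X)$, for some $t_l>0$ and some points $X_l\to X$ of the set. If $\xi$ is tangent to $\mathsf Z$ at $X$, then (10) gives $\|DG^k(X)\xi\|\le Cs'^k\|\xi\|$. The subspaces $E_k=DG^k(X)^TE$ lie in $\mathsf K$ and have dimension $j$. By (10) again,
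$$|\langle Y',\xi\rangle|\le C^2(s'/s)^k\|Y'\|\,\|\xi\|\qquad\text{for all }Y'\in E_k.$$
Let $E_X$ be a limit point of $(E_k)$ in the Grassmannian. It has dimension $j$, lies in the closed set $\mathsf K$, and is orthogonal to every tangent vector of $\mathsf Z$ at $X$.

Now fix $i\ge0$, and let $X\in\mathsf Z_i=(G^i)^{-1}(\mathsf Z)$. The matrix $DG^i(X)$ sends tangent vectors of $\mathsf Z_i$ at $X$ to tangent vectors of $\mathsf Z$ at $G^i(X)$. Hence
$$V_X=DG^i(X)^TE_{G^i(X)}$$
is orthogonal to every tangent vector of $\mathsf Z_i$ at $X$. It has dimension $j$, because no non-zero vector of $\mathsf K$ is annihilated. This is where the cone replaces invertibility.

We conclude with a classical rectifiability argument (compare [6, 3.3.5]). Fix a countable dense family of $j$-dimensional subspaces, and write $\Pi_V$ for the orthogonal projection onto $V$. By compactness of the unit sphere, each $X\in\mathsf Z_i$ admits a subspace $V$ in this family, close to $V_X$, and an integer $l\ge1$ such that
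$$\|\Pi_V(X'-X)\|\le\tfrac12\|X'-X\|\qquad\text{for all }X'\in\mathsf Z_i\text{ with }\|X'-X\|\le1/l.$$
Group the points according to $(V,l)$, and split each group into countably many pieces of diameter at most $1/l$. On each piece, $\Pi_{V^\perp}$ is injective with a Lipschitz inverse. Thus $\bigcup_i\mathsf Z_i$ is a countable union of Lipschitz images of subsets of $\mathbb R^{d-j}$. ∎

## B Proof of Lemma 3.5

We use Wells' extension theorem [19]. Let $\mathsf A\subset\mathbb R^P$ be closed, and let $f:\mathsf A\to\mathbb R$ and $g:\mathsf A\to\mathbb R^P$ satisfy, for all $x,y\in\mathsf A$,
$$\Big|f(y)-f(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\Big|\le\frac{L^2\|y-x\|^2-\|g(y)-g(x)\|^2}{4L}.\tag{11}$$
Then $f$ extends to a $C^1$ function on $\mathbb R^P$ whose gradient is $L$-Lipschitz and equals $g$ on $\mathsf A$.

**Lemma B.1.** *Let $H,H_\star\in\mathcal H_L$ with $\|H_\star\|<L$. There is a $C^\infty$ function $F\in\mathcal F_L$ such that $\nabla F(x)=Hx$ near $0$ and $F(x)=\frac12x^TH_\star x$ for $\|x\|\ge1$.*

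*Proof.* Let $0<\varepsilon<1/2$. Prescribe the values and gradients of $\frac12x^THx$ on $\{\|x\|\le\varepsilon\}$, and those of $\frac12y^TH_\star y$ on $\{\|y\|\ge1/2\}$. For two points in the same piece, the left side of (11) is zero and the right side is non-negative.

For $x$ in the first piece and $y$ in the second, the left side is $\frac12|x^T(H_\star-H)y|\le L\varepsilon\|y\|$. The right side is at least
$$\frac{L^2-\|H_\star\|^2}{4L}\|y\|^2-L\varepsilon\|y\|.$$
So (11) holds for small $\varepsilon$.

Convolve the extension with a smooth radial probability density supported in the ball of radius $\varepsilon/2$. This preserves the Lipschitz constant of the gradient, and changes quadratic functions only by constants. Subtracting a constant gives $F$. ∎

*Proof of Lemma 3.5.* Choose an open cube $(-A,A)^P$ containing all the $\bar\theta_k$. To each diagonal entry $\lambda$ of $H_\star$ we attach a smooth even function $\phi_\lambda$, equal to $\lambda t^2/2$ on $[-A,A]$.

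If $\lambda>0$, keep this formula on $\mathbb R$. If $\lambda<0$, let $\phi_\lambda''$ be non-decreasing on $[0,\infty)$ and eventually equal to $|\lambda|$. Then $\phi_\lambda'$ is convex on $[0,\infty)$ and has exactly one positive zero, which is simple. Summing these functions over the coordinates gives a coercive Morse function $\mathcal J_0\in\mathcal F_L$, equal to $\frac12\theta^TH_\star\theta$ on the cube.

Fix $k_0$ large. Since $\bar\theta_k\to0$, for small $\varepsilon$ the closed balls $B_i$ of radius $\varepsilon$ around $\bar\theta_{k_0+i}$, $0\le i<N$, are disjoint and lie in the cube. They contain neither $0$ nor any other $\bar\theta_k$. Let $F_i$ be given by Lemma B.1 for $H_i$, put $\Phi_i(x)=F_i(x)-\frac12x^TH_\star x$, and define
$$\mathcal J(\theta)=\mathcal J_0(\theta)+\varepsilon^2\sum_{i=0}^{N-1}\Phi_i\big((\theta-\bar\theta_{k_0+i})/\varepsilon\big).$$
On $B_i$, the Hessian of $\mathcal J$ is a Hessian of $F_i$, so $\mathcal J\in\mathcal F_L$. The gradients at all the $\bar\theta_k$ are unchanged, so $(\bar X_k)$ is still an orbit. On $B_i$ we have $\|\nabla\mathcal J\|\ge\|H_\star\bar\theta_{k_0+i}\|-L\varepsilon>0$ for small $\varepsilon$. Hence $\mathcal J$ is coercive and Morse, and $0$ is a strict saddle.

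Near each $\bar\theta_k$, the gradient is affine. For $X_0$ close to $\bar X_0$, we therefore have exactly
$$X_{k_0+N}-\bar X_{k_0+N}=M(H_{N-1})\cdots M(H_0)\,M(H_\star)^{k_0}(X_0-\bar X_0).$$
This vector lies in the stable subspace of $M(H_\star)$. Its iterates under $M(H_\star)$ tend to zero and are uniformly $O(\|X_0-\bar X_0\|)$.

The compact set $\{0\}\cup\{\bar\theta_k:k\ge k_0+N\}$ is at positive distance from the balls and from the boundary of the cube. By induction, if $X_0$ is close enough to $\bar X_0$, the rest of its orbit follows the linear map $M(H_\star)$ and tends to $0$. ∎

## C Proof of Theorem 4.1

When $\alpha\beta\ne1$, Theorem 3.1 reduces the classification to deciding (C) for the polynomials (5), with $R=\max(1,|m|)$. The substitution $z=1-\gamma\tau$ gives
$$a=\gamma^2\tau(\tau-\alpha),\qquad b=\gamma^2(1-\beta\tau),\qquad a+\lambda b=\gamma^2\big(\tau^2-(\alpha+\beta\lambda)\tau+\lambda\big).$$
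In particular, $a+\lambda b$ has a double root for the possibly complex value $\lambda=(1-\sqrt{1-\alpha\beta})^2/\beta^2$, whose modulus is $\ell$.

### C.1 Case (a)

The stated inequality is $|a_0|>L|b_0|$, which gives (C) for small $r$.

Conversely, let (C) hold at $r$. By coprimality, $a+\lambda b$ has no root on $|z|=r$ for complex $|\lambda|<L$. The number of its roots in $|z|<r$ is therefore independent of such $\lambda$. This number is even, because $\ell<L$ and so a double root occurs. It is not $2$, because $a$ has a root of modulus $R>r$.

So $b/a$ is holomorphic on $|z|\le r$. It is non-constant and bounded by $1/L$ on the boundary. The maximum principle gives $L|b_0|<|a_0|$.

### C.2 Case (b)

Here $\alpha>0$. The $\tau_i$ are the roots of $p_\pm(\tau)=\tau(\tau-\alpha)\pm L(1-\beta\tau)$, and their sum is $2\alpha$. We claim that
$$\tau_1<0<\tau_2\le\tau_3<\alpha<\tau_4,\qquad\tau_1+\tau_3\ge0.\tag{12}$$

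If $\alpha\beta>1$, the signs of $p_\pm$ at $0$, $1/\beta$ and $\alpha$ give the ordering. They also show that $\tau_1$ and $\tau_3$ are the roots of $p_-$. So $\tau_1+\tau_3=\alpha-\beta L\ge0$.

If $\alpha\beta<1$, let $u=\sqrt{1-\alpha\beta}$, so that $\ell=\alpha^2/(1+u)^2$. Let $\Delta_\pm$ be the discriminants of $p_\pm$. The bound $L\le\ell$ gives $\Delta_+\ge0$ and $\beta L<\alpha$. Since $p_+$ is positive at $0$ and $\alpha$, its roots lie in $(0,\alpha)$. Since $p_-$ is negative at these points, the ordering follows. Finally,
$$0\le\Delta_--\Delta_+=4L(1+u^2)\le4\alpha^2,$$
so $\tau_1+\tau_3=\alpha-\frac12(\sqrt{\Delta_-}-\sqrt{\Delta_+})\ge0$. This proves (12).

Consequently,
$$\mathsf I:=\{\tau\in\mathbb R:\ |\tau(\tau-\alpha)|<L|1-\beta\tau|\}=(\tau_1,\tau_2)\cup(\tau_3,\tau_4),\tag{13}$$
and both intervals excluded in (b) lie in $(0,\alpha)$.

**Step-sizes $\gamma\le1/\alpha$.** Here $0\le m<1$, and we must prove (C). It suffices to do so for $L=\ell$. Put $\rho=\gamma\beta\ell$ and $x=\operatorname{Re}z$.

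If $\alpha\beta>1$, then $m<\zeta<1$ and $\rho=1-m$. Take
$$r^2=\zeta^2+(1-\zeta)(\zeta-m)=1-(1+m)(1-\zeta)\in(0,1).$$
On $|z|=r$,
$$\begin{aligned}|z-1|^2&=(1-m)(1-\zeta)+2(\zeta-x),\\ |z-m|^2&=(1-m)(\zeta-m)+2m(\zeta-x),\\ |z-\zeta|^2&=(1-\zeta)(\zeta-m)+2\zeta(\zeta-x).\end{aligned}$$
Hence $|a(z)|^2-\rho^2|z-\zeta|^2=4m(\zeta-x)^2\ge0$.

If $\alpha\beta<1$, then $\zeta<m$ and $\rho=(\sqrt{1-\zeta}-\sqrt{m-\zeta})^2$. Take
$$r=\zeta+\sqrt{(1-\zeta)(m-\zeta)}\in(m,1).$$
Then $a(z)=(z-r)^2-\rho(z-\zeta)$, and in particular $m=r^2+\rho\zeta$. On $|z|=r$ we have $(z-r)^2=-(z/r)|z-r|^2$, so
$$|a(z)|^2-\rho^2|z-\zeta|^2=|z-r|^2\Big(2r(r-x)+\frac{2\rho}r(r^2-\zeta x)\Big).$$
The last factor is affine in $x$. It equals $2\rho(r-\zeta)>0$ at $x=r$, and $2(r^2+\rho r+m)>0$ at $x=-r$. So (C) holds.

**Step-sizes $\gamma>1/\alpha$.** On $|z|=r$, the function $|a|^2-L^2|b|^2$ is quadratic in $x$, with leading coefficient $4m<0$. It is therefore enough to test $z=\pm r$. With $\sigma=1/\gamma\in(0,\alpha)$ and $t=r/\gamma$, condition (C) becomes
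$$\sigma-t\notin\mathsf I\ \text{ and }\ \sigma+t\notin\mathsf I\quad\text{for some }0<t<\max(\sigma,\alpha-\sigma).$$

- If $\tau_2<\sigma<\tau_3$, any small $t$ works.
- If $\sigma\le\tau_2$, we need $t\ge\sigma-\tau_1>\sigma$. Then $t<\alpha-\sigma$, which forces $\sigma+t\le\tau_3$. So $\sigma\le(\tau_1+\tau_3)/2$ is necessary. When it holds, $t=\tau_3-\sigma$ works.
- If $\sigma\ge\tau_3$, we need $t\ge\tau_4-\sigma>\alpha-\sigma$. Then $t<\sigma$, which forces $\sigma-t\ge\tau_2$. So $\sigma\ge(\tau_2+\tau_4)/2$ is necessary. When it holds, $t=\sigma-\tau_2$ works.

This proves (b).

### C.3 Case (c)

Here $\zeta=m$ and $\psi_k=m^k\psi_0$.

**Safe parameters.** If $\gamma\ge2\beta$, then $m\le-1$, and convergence forces $\psi_0=0$. So $\mathsf W_j$ has dimension at most $P\le2P-j$.

Let $\gamma\beta L<1$. If $m\ne0$, then $|a_0|>L|b_0|$, and we take $\mathsf K=\mathbb R^{2P}$. If $m=0$, then $M(H)^T(y_0,y_1)=(y_1,(I-\gamma\beta H)y_1)$, and we take
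$$\mathsf K=\{(y_0,y_1):\ (1-\gamma\beta L)\|y_0\|\le\|y_1\|\}.$$
In both cases, $\mathsf K\setminus\{0\}$ is invariant, and $\mathsf K$ contains the span of the eigenvectors $Y_p$ of Section 3.3. Theorem 3.3 and the same covering argument give the dimension bound.

**Unsafe parameters.** Let $\gamma\beta L\ge1$ and $|m|<1$. Take $H_\star$ as in Lemma 3.5, with $\lambda_0>0$ small. The only eigenvalue of $M(H_\star)$ outside the open unit disc is the simple eigenvalue $\mu=1+\gamma\beta L/2$. The stable subspace is therefore $Y^\perp$, where $Y=(e_2,\mu e_2)$. We show that $Y$ leads to $0$, which gives the second hypothesis of Lemma 3.5. The first is verified in Section C.4.

Identify a plane containing $e_2$ with $\mathbb C$, and put $u_k=y_{k+1}-my_k$. A sequence is admissible if $|u_{k+1}-u_k|\le|u_k|$ for all $k$. We may thus choose $u_{k+1}=0$, or $u_{k+1}=u_k/h$ for any $h$ with $\operatorname{Re}h\ge1/2$. If $m=0$, the choice $u_1=u_2=0$ gives $y_2=y_3=0$.

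Let $m\ne0$. Under the second choice, the ratio $t_k=y_{k+1}/u_k$ obeys
$$t_{k+1}=1+mht_k,\qquad t_0=\mu/(\mu-m)>0.$$
It suffices to reach $mt_k\in[-2,0)$. Indeed, $h=-1/(mt_k)$ then gives $y_{k+2}=0$, and $u_{k+2}=0$ gives $y_{k+3}=0$. If $m<0$, this condition already holds at $k=0$.

If $m>0$, we can move from any $t\ne0$ to $Te^{i\pi/3}t$ for large $T>0$, since the required $h$ has large real part. Three such moves make $t$ real and negative. While $mt<-2$, the choice $h=1/2$ keeps $t$ negative and at least halves $|t|$. So we eventually reach $mt\in[-2,0)$.

### C.4 Attracting a Prescribed Bounded Set

Consider parameters that violate the relevant condition of the theorem, with $0<\alpha\gamma<2$. This includes all the remaining parameters of case (c). For small $\lambda_0>0$, the roots of $a+\lambda_0b$ are real, close to $1$ and $m$, and satisfy $|\mu_2|<\mu_1<1$.

Start INNA on $\frac12\theta^TH_\star\theta$ from $\bar\theta_0=e_1$ and $\bar\psi_0=(1-\alpha\beta)e_1$. Then
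$$\bar\theta_k=\big(A\mu_1^k+(1-A)\mu_2^k\big)e_1,\qquad A=\frac{1-\gamma\beta\lambda_0-\mu_2}{\mu_1-\mu_2}>0.$$
The coefficient of $e_1$ is eventually positive and strictly decreasing to $0$, so the first hypothesis of Lemma 3.5 holds. The second holds by Lemma 3.4 or by Section C.3. We obtain a loss $\mathcal J$ whose strict saddle attracts a neighborhood of $(\bar\theta_0,\bar\psi_0)$.

For $s>0$, the function $\mathcal J_s(\theta)=s^2\mathcal J(\bar\theta_0+\theta/s)$ is again smooth, coercive, Morse and in $\mathcal F_L$. Since $(\alpha-\frac1\beta)\bar\theta_0+\frac1\beta\bar\psi_0=0$, the map
$$(\theta,\psi)\mapsto(\bar\theta_0+\theta/s,\ \bar\psi_0+\psi/s)$$
conjugates INNA for $\mathcal J_s$ to INNA for $\mathcal J$. For large $s$, it sends any given bounded set into the attracted neighborhood. ∎

## References

[1] F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.* 81, 2002.

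[2] J. Bolte, Q.-T. Le, E. Pauwels. Convergence of optimizers implies eigenvalues filtering at equilibrium. arXiv:2510.09034.

[3] C. Castera. Inertial Newton algorithms avoiding strict saddle points. *J. Optim. Theory Appl.* 199, 881–903, 2023. arXiv:2111.04596.

[4] C. Castera, J. Bolte, C. Févotte, E. Pauwels. An inertial Newton algorithm for deep learning. *J. Mach. Learn. Res.* 22, 2021.

[5] C. Daskalakis, I. Panageas. The limit points of (optimistic) gradient descent in min-max optimization. *NeurIPS*, 2018. arXiv:1807.03907.

[6] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[7] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[8] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[9] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

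[10] R. Maulen-Soto, J. Fadili, P. Ochs. Inertial methods with viscous and Hessian driven damping for non-convex optimization. arXiv:2407.12518.

[11a] A.-A. Muşat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

[11b] A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

[12] M. O'Neill, S. J. Wright. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.* 176, 2019.

[13] I. Panageas, G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *ITCS*, 2017.

[14] D. Pasechnyuk-Vilensky, M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912.

[15] H. Schaeffer, S. G. McCalla. Extending the step-size restriction for gradient descent to avoid strict saddle points. *SIAM J. Math. Data Sci.* 2, 2020. arXiv:1908.01753.

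[16] R. A. Smith. Existence of periodic orbits of autonomous ordinary differential equations. *Proc. Roy. Soc. Edinburgh Sect. A* 85, 1980.

[17] F. A. Miranda-Villatoro, F. Forni, R. Sepulchre. Analysis of Lur'e dominant systems in the frequency domain. *Automatica* 98, 2018.

[18] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[19] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 135–152, 1973.
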